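# Why Does Weight Perturbation Reach the Optimal Tradeoff? A Short Proof for Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wu, Lu, Yang and Wang showed that a two-layer network, trained by gradient steps at randomly perturbed weights, learns a Gaussian single-index model of generative exponent $s$ from $\tilde O(d^{s/2}\vee d)$ samples. For a $k$-sparse signal, $\tilde O(k^s)$ samples suffice. Both rates match statistical query (SQ) lower bounds. We give a short proof of these results, for the same algorithms and a general gradient oracle, with a smaller final error. The main step splits the pre-activations of nearly orthogonal weights into a small shared part and independent noise, which removes all calculations with Hermite tensors. One description of the gradient step then serves both algorithms. We also show that two printed hypotheses need corrections, which the original proof uses implicitly and which leave the sample complexity unchanged.

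## 1 Introduction

In a Gaussian single-index model, the label depends on $z\sim\mathcal N(0,I_d)$ only through its projection on a hidden unit vector $\theta^\star$. The model is a standard test case for feature learning. Damian et al. (2024) identified the parameter that controls its difficulty, the generative exponent $s$: efficient SQ algorithms need about $d^{s/2}$ samples. Chen et al. (2026) proved that gradient-based training of a two-layer network attains this rate, and found the corresponding rate for sparse signals.

Their algorithm averages gradients over many noisy copies of each neuron. Most of the analysis goes into measuring the effect of this averaging. It uses product formulas for Hermite tensors, bounds on several infinite series, and two-sided moment estimates for perturbed points on the sphere. The gradient is analyzed separately for the two priors. We show that this machinery can be avoided.

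### 1.1 Contributions

We reprove the main theorem of Chen et al.

**Theorem 1.1 (Informal).** *Let the link be unknown, with generative exponent $s\ge1$. Gradient-based training of a two-layer network strongly recovers $\theta^\star$ in polynomial time from $\tilde O(d^{s/2}\vee d)$ samples, and from $\tilde O(k^s)$ samples under the $k$-sparse prior with $k=o(\sqrt d)$. The rates $d^{s/2}$ and $k^s$ match SQ lower bounds up to polylogarithmic factors.*

The formal versions are Theorems 4.2, 5.1 and 5.2. They correspond to Theorems 4.2, 5.1 and 5.4 of Chen et al., and no result of that paper is used in our proofs.

1. We control the gradient noise in every direction through one scalar fourth-moment bound (Lemma B.3), proved by a Gaussian coupling and Hölder's inequality.
2. We describe a gradient step once, for any nearly orthogonal perturbations (Proposition B.1). Both upper bounds follow by elementary geometry.
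3. The statements improve along the way. For the uniform prior, the error falls from $O(\sqrt\Delta)$ to $O(\Delta^2)$, with $\Delta$ as in Theorem 4.2. Our explicit loss needs no regularity of the label distribution, and our lower bound needs no finite $\chi^2$-divergence.

The two corrected hypotheses are explained in Remarks 4.4 and 5.3. Neither affects Theorem 1.1.

### 1.2 Related Works

The algorithms, the oracle assumption and the first-moment expansion behind Lemma B.2 are due to Chen et al. (2026). Theirs is the only earlier proof of Theorem 1.1 that we know. The rate $d^{s/2}$ is also reached by smoothed SGD or averaged Langevin dynamics after a label transformation (Damian et al., 2023; Wei et al., 2026), and by spectral methods (Damian et al., 2024; Joshi et al., 2025). Those results concern other algorithms and do not give the sparse rate.

Lemma B.3 is a relative of the moment bounds for functions of weakly correlated Gaussians in Taqqu (1977, Lemma 4.5) and Bardet and Surgailis (2013), which are proved with the diagram formula. In our setting all factors also share a label that depends on the Gaussians. We handle this with the standard device of splitting off an independent Gaussian component.

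Tracking an angle follows the noisy power method (Hardt and Price, 2014). The top-$k$ estimate is familiar from hard thresholding (Blumensath and Davies, 2009). The lower bound combines the average-correlation argument of Feldman et al. (2017) with the correlation formula of Damian et al. (2024). Diakonikolas et al. (2023) removed a $\chi^2$ condition in a related problem.

## 2 Problem Setup

Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

**Gaussian single-index model.** Under $\mathbb P_{\theta^\star}$ we have $z\sim\mathcal N(0,I_d)$, $x=\langle\theta^\star,z\rangle$ and $y\sim p(\cdot\mid x)$. The null law $\mathbb Q$ has the same marginals, with $y$ independent of $z$. The prior $\pi_k$ picks a uniform $k$-subset of $[d]$ and then a uniform unit vector supported on it. The law $\pi_{k,m}$ is the same, with the subset conditioned to contain $m$. Thus $\pi_d$ is uniform on the sphere.

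**Generative exponent.** Put $\zeta_j(y)=\mathbb E[h_j(x)\mid y]$, so that $\zeta_0=1$ and $\|\zeta_j\|_2\le1$. The generative exponent $s$ is the least $j\ge1$ with $\zeta_j\ne0$.

**Two-layer neural networks.** The network is $f(z)=a\sum_{m=1}^M\sigma(\langle\theta_m,z\rangle)$. The unit vectors $\theta_m$ are trained, and $a>0$ is fixed.

**Conventions.** The dimension $d$ is large. The parameters $n,L,M,T$ of the training algorithms are at most polynomial in $d$. "With high probability" (w.h.p.) means with probability $1-O(d^{-K})$ for any prescribed constant $K$, so polynomially many such events can be intersected. Hidden constants may depend on $K$ and on all other fixed parameters, but not on $d$ or $k$.

## 3 Overview of Techniques

Let $\rho=\langle\theta,\theta^\star\rangle$. The algorithms evaluate gradients at unit vectors $w_l\propto\gamma\theta+\xi_l$, where $\xi_1,\dots,\xi_L$ are random. The pairwise inner products of the $w_l$ are $O(\epsilon^2)$, where $\epsilon\approx d^{-1/4}$ for the uniform prior and $\epsilon\approx k^{-1/2}$ for the sparse prior.

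**Noise reduction by decoupling.** Any four pre-activations can be realized as $\delta P_l+\sqrt{1-\delta^2}Z_l$, with $\delta\asymp\epsilon$ and with the $Z_l$ independent of everything else. Integrating out $Z_l$ multiplies the Hermite component of degree $j$ by $\delta^j$. The oracle has no component below degree $s-1$, so we gain a factor $\epsilon^{s-1}$.

**Signal from symmetry.** We condition on each $\xi_l$ up to its sign. Near-orthogonality does not depend on the signs, and averaging over them leaves a binomial sum whose terms cannot cancel.

**One overlap scale.** The quantity $\epsilon^2$ bounds the overlap between two independent draws from the prior. The same estimate gives the SQ lower bound, and both bounds have order $\epsilon^{-2s}$.

## 4 Gradient-based Algorithm for Uniform Prior

### 4.1 Training Algorithm

A gradient oracle is a function $\psi(y,x)$. Write $\psi(y,x)=\sum_j\hat\psi_j(y)h_j(x)$ for its expansion in $L^2(\mathbb Q)$. Given a weight $\theta$, perturbations $\xi_1,\dots,\xi_L$ and a batch $(z_i,y_i)_{i\le n}$, define

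$$
w_l=\frac{\gamma\theta+\xi_l}{\|\gamma\theta+\xi_l\|},\qquad
g=\frac1{nL}\sum_{i,l}\Big[\big(\psi(y_i,\langle w_l,z_i\rangle)+\mathrm{err}_{l,i}\big)z_i-\hat\psi_1(y_i)w_l\Big].\tag{1}
$$

The scalars $\mathrm{err}_{l,i}$ account for the difference between the oracle and the actual network gradient.

**Algorithm 1** (Chen et al.). Draw $\theta_1,\dots,\theta_M$ independently from $\pi_d$. Repeat $T$ times:

1. Take a fresh batch of size $n$.
2. For each $m$, draw $L$ fresh perturbations from $\pi_d$ and compute $g_m$ by (1) at $\theta=\theta_m$.
3. With $\bar g_m=g_m/\|g_m\|$, replace $\theta_m$ by $(\theta_m+\eta\bar g_m)/\|\theta_m+\eta\bar g_m\|$.

### 4.2 Feature Alignment and Statistical Complexity

**Assumption 4.1.** For some constants $C,c_0>0$:

- **(a)** $\hat\psi_j=0$ for $0\le j\le s-2$, and $\kappa:=\sqrt s\,\mathbb E[\zeta_s(y)\hat\psi_{s-1}(y)]$ satisfies $|\kappa|\ge1/C$.
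- **(b)** $\|\psi\|_{L^q(\mathbb Q)}\le Cq^C$ for all $q\ge1$.
- **(c)** With probability $1-O(d^{-c_0})$, every error term in the run has absolute value at most $d^{-10s}$.

**Theorem 4.2 (Uniform prior).** *Let Assumption 4.1 hold. Fix $\eta>2$ and put $\tau=(\eta-1)^{-2}$. Take $\gamma=(d^{-1}\log d)^{1/4}$, $M\asymp\log d$, and*

$$
n\gtrsim d^{s/2}(\log d)^{1+s/2}\vee d(\log d)^2,\qquad L\gtrsim d^{(s-1)/2}\vee d.
$$

*Let $\Delta=(\log d)^{-1/2}$ for $s\le2$ and $\Delta=\gamma$ for $s\ge3$. Run Algorithm 1 for*

$$
T=\lceil\tfrac12\log_2d\rceil+\lceil2\log(1/\Delta)/\log(1/\tau)\rceil
$$

*steps. There is $c>0$ such that, for every unit vector $\theta^\star$, with probability $1-O(d^{-c})$ at least $M/8$ neurons satisfy $|\langle\theta_m,\theta^\star\rangle|\ge1-O(\Delta^2)$.*

The total sample size is $nT=\tilde O(d^{s/2}\vee d)$. The choice $L\asymp d^{(s+1)/2}\log d$ of Chen et al. is included. Like them, we handle an unknown link with a random loss. One random parameter is enough.

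**Corollary 4.3 (Modified loss).** *Draw $\omega$ uniformly from $[0,1]$. Take a loss with $\ell'(y)=e^{\omega\tanh y}-1$, the activation $\sigma=h_s/\sqrt s$, $a=d^{-12s}$ and $M\le d$. For every link with generative exponent $s$ and almost every $\omega$, the rescaled gradients $-a^{-1}\nabla_{\theta_m}\ell(y-f(z))$ at the perturbed weights satisfy Assumption 4.1 with $\psi(y,x)=\ell'(y)h_{s-1}(x)$. The constants depend on the link and on $\omega$.*

**Remark 4.4.** The printed assumption of Chen et al. lists only $1\le j\le s-2$ in (a). Their Appendix H also uses $j=0$. Without that case the conclusion is false (Appendix E.2).

### 4.3 Proof Sketch

Proposition B.1 shows that the angle between $g$ and the line through $\theta^\star$ has tangent $O(1/(|\rho|\sqrt{\log d}))$. Hence $|\rho|$ doubles at each step until it reaches $1/4$. After that the tangent is $O(\Delta)$, and the component of $\theta$ orthogonal to $\theta^\star$ contracts geometrically to $O(\Delta)$. Appendix B gives the full proof.

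## 5 Exploiting the Structure: Algorithm for Sparse Prior

### 5.1 Algorithm Design

**Algorithm 2** (Chen et al.). Take $M=d$ and $\theta_m=e_m$. Repeat $T$ times:

1. Take a fresh batch of size $n$.
2. For each $m$, draw $L$ fresh perturbations from $\pi_{k,m}$ and compute $g_m$ by (1).
3. Form $\tilde g_m$ by keeping the $k$ entries of $g_m$ that are largest in absolute value.
4. Choose $\hat m$ maximizing $\|\tilde g_m\|$, and set every weight to $\tilde g_{\hat m}/\|\tilde g_{\hat m}\|$.

### 5.2 Sample Complexity Analysis

**Theorem 5.1 (Sparse prior).** *Let Assumption 4.1 hold and let $C_1$ be a large constant. Suppose $\theta^\star\sim\pi_k$ with $(\log d)^{C_1}\le k\le\sqrt d$. Take $\gamma=k^{-1/2}$, $T=2$, $n\ge C_1(k\log d)^s$ and $L\gtrsim k^2\vee k^{s-1}$. For some $c>0$, with probability $1-O(d^{-c})$, every neuron returned by Algorithm 2 satisfies*

$$
|\langle\theta_m,\theta^\star\rangle|\ge1-O\Big(\frac1k+\frac{k(\log d)^s}{n}\Big).
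$$

Chen et al. take $k\ge d^\iota$ for a fixed $\iota>0$, and $n\gtrsim(k\log^3k)^s\log d$. Our error is then $O(k^{-1}+k^{1-s}(\log k)^{-2s-1})$, which is within their bound $O(k^{-1}\vee k^{-(s-1)/2}(\log k)^{-3/2})$.

For the lower bound, recall the oracle $\mathrm{VSTAT}(\mathbb P_{\theta^\star},n)$. Given a $[0,1]$-valued query with mean $\mu$, it returns $\mu$ up to an error of $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$.

**Theorem 5.2 (SQ lower bound).** *Let $\theta^\star\sim\pi_k$ with $6\le k\le d$, and let $H=(\log d)^c$ for a fixed $c>1$. Suppose*

$$
1\le n\le c_1\min\{k/H,\sqrt{d/H}\}^s,
$$

*where $c_1=c_1(s)>0$ is small. There is a valid $\mathrm{VSTAT}(\mathbb P_{\theta^\star},n)$ oracle for which the following holds. If a randomized algorithm makes at most $e^{H/8}$ queries and returns a unit vector $\hat\theta$, then $\Pr(|\langle\hat\theta,\theta^\star\rangle|>2/\sqrt d)\le1/4+o(1)$.*

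This covers both regimes of Theorem 5.4 of Chen et al. The case $k=d$ is the uniform prior.

**Remark 5.3.** Chen et al. print the condition $L\gtrsim k^{(s+3)/2}(\log k)^{s-1}$, which implies ours for $s\le5$. Their variance bound is $\tilde O(k^{1-s}+L^{-1})$, and their proof drops the second term, which requires $L=\tilde\Omega(k^{s-1})$. Appendix E.3 shows that the printed value can fail. The choice of $L$ affects only the polynomial running time.

## 6 Conclusions

Weight perturbation works because the perturbations are symmetric and nearly orthogonal. Symmetry preserves the signal, and near-orthogonality reduces the noise. Proposition B.1 uses no other property of the perturbations, so it may apply to further structured priors.

## A Notation and Preliminaries

Besides the Hoeffding and Paley–Zygmund inequalities, we use four standard facts. Below, $Z$ is a standard Gaussian independent of $(x,y)$.

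**Hypercontractivity** (O'Donnell, 2014, Chapter 11). The operator $U_\delta f(t)=\mathbb Ef(\delta t+\sqrt{1-\delta^2}Z)$ satisfies $U_\delta h_j=\delta^jh_j$. Under the Gaussian measure, $\|U_{1/\sqrt{q-1}}f\|_q\le\|f\|_2$ for $q\ge2$.

**Mehler's formula.** For $|\alpha|<1$, the density of $\mathcal N(\alpha x,1-\alpha^2)$ relative to $\mathcal N(0,1)$ is $\sum_j\alpha^jh_j(x)h_j(\cdot)$. So if $X$ has this conditional law given $(x,y)$, and $F(x,y,Z)\in L^2$, then

$$
\mathbb EF(x,y,X)=\sum_{j\ge0}\alpha^j\,\mathbb E[F(x,y,Z)h_j(x)h_j(Z)].\tag{2}
$$

Each coefficient is at most $\|F(x,y,Z)\|_2$ in absolute value. Taking $F=|f|^q$ gives

$$
\|f(y,X)\|_q\le2\|f\|_{L^{2q}(\mathbb Q)}\qquad(|\alpha|\le1/2,\ q\ge1).\tag{3}
$$

**Rosenthal's inequality** (Pinelis, 1994, Theorem 4.1). For i.i.d. copies $Y_i$ of $Y$, any $q\ge2$ and an absolute constant $C$,

$$
\Big\|\frac1n\sum_iY_i-\mathbb EY\Big\|_q\le C\Big(\sqrt{q/n}\,\|Y\|_2+qn^{1/q-1}\|Y\|_q\Big).\tag{4}
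$$

**Concentration on the sphere** (Vershynin, 2018, Chapter 5). Let $\xi$ be uniform on $\mathbb S^{k-1}$, let $P$ be an orthogonal projection of rank $r$, and let $H\ge1$. With probability at least $1-e^{-H}$,

$$
\|P\xi\|\le C\sqrt{(r+H)/k}.\tag{5}
$$

For a set $\phi\subseteq[d]$, we write $v_\phi$ for the restriction of a vector $v$ to $\phi$.

**Lemma A.1 (Overlap).** *Let $\xi,\xi'$ be independent, each with law $\pi_k$ or $\pi_{k,m}$. For $H\ge1$, with probability at least $1-3e^{-H}$,*
$$|\langle\xi,\xi'\rangle|\le C\big(\sqrt{H/d}+H/k\big).$$

*Proof.* Let $\phi,\phi'$ be the supports and $r=|\phi\cap\phi'|$. Any $j$ given coordinates, other than the forced one, all lie in $\phi$ with probability at most $(k/d)^j$. Hence $\Pr(r>j)\le\binom kj(k/d)^j\le e^{-H}$ for $j=\lceil e^2k^2/d+H\rceil$. Condition on the supports and apply (5) twice:

$$
|\langle\xi,\xi'\rangle|\lesssim\sqrt{H/k}\,\|\xi'_\phi\|\lesssim\sqrt{H(r+H)}/k\lesssim\sqrt{H/d}+H/k.\qquad\square
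$$

## B Proof of the Main Theorem for the Uniform Prior

### B.1 Properties of the Gradient Step

Fix unit vectors $\theta,\theta^\star$ and put $\rho=\langle\theta,\theta^\star\rangle$. Call unit vectors $\xi_1,\dots,\xi_L$ *$\epsilon$-incoherent* if, for all $l\ne l'$,

$$
|\langle\xi_l,\theta\rangle|\le\epsilon,\qquad b_l:=|\langle\xi_l,\theta^\star\rangle|\le\epsilon^2,\qquad|\langle\xi_l,\xi_{l'}\rangle|\le\epsilon^2.
$$

In both algorithms, multiplying the perturbations by independent uniform signs changes neither their law nor their incoherence. We apply the next result conditionally on $\theta^\star$, the past, and the perturbations before this multiplication.

**Proposition B.1 (One step).** *Let $\xi_1,\dots,\xi_L$ be fixed $\epsilon$-incoherent vectors multiplied by independent uniform signs. Suppose Assumption 4.1(a,b) holds and, for a large constant $C_0$,*

$$
\gamma\vee d^{-1/4}\le\epsilon\le(\log d)^{-C_0},\qquad n\ge\epsilon^{-2s},\qquad L\gtrsim\epsilon^{-4}\log d+\epsilon^{-2(s-1)}.
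$$

*Define*

$$
\lambda=\frac\kappa{2L}\sum_l\big[(\gamma\rho+b_l)^{s-1}+(\gamma\rho-b_l)^{s-1}\big].
$$

*Then w.h.p., if the error terms are at most $d^{-10s}$, we have $g=\lambda\theta^\star+R+N$ with*

$$
\|R\|\lesssim(\gamma|\rho|+\epsilon^2)^s,\qquad
\max_{v\in\{\theta^\star,e_1,\dots,e_d\}}|\langle N,v\rangle|\lesssim\epsilon^{s-1}\sqrt{\frac{\log d}n}.
$$

For $s=1$ we have $\lambda=\kappa$. For $s\ge2$, expand the binomials. Odd powers of $b_l$ cancel, and all remaining terms have the same sign. The terms with the lowest and highest powers of $b_l$ give

$$
|\lambda|\ge|\kappa|\,\gamma|\rho|\cdot\frac1L\sum_l(\gamma|\rho|\vee b_l)^{s-2}.\tag{6}
$$

In particular, $|\lambda|\gtrsim(\gamma|\rho|)^{s-1}$ for every $s\ge1$. The proposition is proved in Appendix B.3.

### B.2 Proof of Theorem 4.2

Let $\xi\sim\pi_d$. Since $\mathbb E\langle\xi,\theta^\star\rangle^2=1/d$ and $\mathbb E\langle\xi,\theta^\star\rangle^4\le3/d^2$, Paley–Zygmund gives $\Pr(|\langle\xi,\theta^\star\rangle|\ge\frac12d^{-1/2})\ge3/16$. By Hoeffding, at least $M/8$ neurons start with $|\rho|\ge\frac12d^{-1/2}$, except with probability $e^{-M/128}$. Likewise, w.h.p. at least $L/8$ of the $b_l$ are at least $\frac12d^{-1/2}$, for every neuron and step.

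By (5), the perturbations are w.h.p. $\epsilon$-incoherent with $\epsilon=C\gamma$. The choices of $n$ and $L$ satisfy the hypotheses of Proposition B.1. Intersect these events, the conclusion of the proposition for all neurons and steps, and the event in Assumption 4.1(c). The intersection has probability $1-O(d^{-c})$, and the rest of the proof is deterministic.

**Direction of the gradient.** Consider a neuron with $|\rho|\ge\frac12d^{-1/2}$. Set $\nu=(d\log d)^{-1/2}$ if $s=1$, and $\nu=\gamma^{-1}d^{-s/2}$ if $s\ge2$. Since $(\gamma\sqrt d)^4=d\log d$, the bound on $N$ gives

$$
|\langle N,\theta^\star\rangle|\lesssim\nu,\qquad\|N\|\lesssim\sqrt d\,\nu.
$$

Also $\|R\|\lesssim\gamma|\lambda|+\nu$. For $s=1$ this holds because $\|R\|\lesssim\gamma$. For $s\ge2$ it holds because $(\gamma|\rho|)^s\lesssim\gamma|\lambda|$ and $\epsilon^{2s}\lesssim\nu$.

For $s\ge2$, (6) gives $|\lambda|\gtrsim\gamma|\rho|(\gamma|\rho|\vee d^{-1/2})^{s-2}$. So for every $s\ge1$,

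$$
\frac{\sqrt d\,\nu}{|\lambda|}\lesssim D:=\frac{(1\vee\gamma|\rho|\sqrt d)^{-(s-2)_+}}{|\rho|\sqrt{\log d}}.
$$

In particular $\nu/|\lambda|\lesssim(\log d)^{-1/2}$, and hence $|\langle g,\theta^\star\rangle|\ge|\lambda|/2$. With $P^\perp$ the projection orthogonal to $\theta^\star$, we obtain

$$
\frac{\|P^\perp g\|}{|\langle g,\theta^\star\rangle|}\lesssim\gamma+D\lesssim\frac1{|\rho|\sqrt{\log d}}.\tag{7}
$$

**Weak alignment.** For large $d$, the left side of (7) is at most $1/(28|\rho|)$. Thus $\chi:=|\langle\bar g,\theta^\star\rangle|\ge|\rho|/(|\rho|+1/28)$. This is at least $7|\rho|/2$ when $|\rho|\le1/4$, and at least $7/8$ otherwise. The next alignment $\rho'$ therefore satisfies

$$
|\rho'|\ge\frac{\eta\chi-|\rho|}{\eta+1}\ge\frac{2\chi-|\rho|}3\ge\min\{2|\rho|,\tfrac14\}.
$$

So $|\rho|\ge1/4$ from step $\lceil\frac12\log_2d\rceil$ onward.

**Strong alignment.** When $|\rho|\ge1/4$ we have $\gamma+D\lesssim\Delta$. For $s\ge3$ this uses $1/(\gamma\sqrt d)\le\gamma$. Since $\|\theta+\eta\bar g\|\ge\eta-1$, the next weight $\theta'$ satisfies

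$$
\|P^\perp\theta'\|\le\frac{\|P^\perp\theta\|+\eta\|P^\perp\bar g\|}{\eta-1}\le\sqrt\tau\,\|P^\perp\theta\|+O(\Delta).
$$

After the remaining steps, $\|P^\perp\theta\|=O(\Delta)$. Finally, $1-|\rho|\le1-\rho^2=\|P^\perp\theta\|^2=O(\Delta^2)$. $\square$

### B.3 Proof of Key Results

**Lemma B.2 (Mean).** *Let $w$ be a unit vector and $\alpha=\langle w,\theta^\star\rangle$, with $|\alpha|\le1/2$. Then*

$$
\big\|\mathbb E[\psi(y,\langle w,z\rangle)z-\hat\psi_1(y)w]-\kappa\alpha^{s-1}\theta^\star\big\|\lesssim|\alpha|^s.
$$

*Proof.* Put $X=\langle w,z\rangle$ and apply (2) twice. Each time, the terms with $j\ge s$ sum to $O(|\alpha|^s)$.

For $\psi(y,X)X$, the term $j=0$ is $\mathbb E\hat\psi_1$. The terms $1\le j<s$ vanish because $\zeta_j=0$. Hence

$$
\mathbb E[\psi(y,X)X]=\mathbb E\hat\psi_1+O(|\alpha|^s).
$$

For $\psi(y,X)x$, the terms $j<s-1$ vanish because $\hat\psi_j=0$. By the recurrence $xh_{s-1}=\sqrt s\,h_s+\sqrt{s-1}\,h_{s-2}$, the coefficient of $\alpha^{s-1}$ is $\kappa+\mathbf 1\{s=2\}\mathbb E\hat\psi_1$. The quantity $\alpha\mathbb E\hat\psi_1$ is zero for $s\ge3$ and is $O(|\alpha|^s)$ for $s=1$. So in all cases

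$$
\mathbb E[\psi(y,X)x]=\kappa\alpha^{s-1}+\alpha\mathbb E\hat\psi_1+O(|\alpha|^s).
$$

The vector in the lemma thus has inner product $O(|\alpha|^s)$ with both $w$ and $\theta^\star$. It lies in their span, since the component of $z$ orthogonal to that span is centered and independent of $(y,X)$. As $|\alpha|\le1/2$, its norm is $O(|\alpha|^s)$. $\square$

**Lemma B.3 (Decoupling).** *Let $0<\delta\le1/3$. Let $w_1,\dots,w_L$ be unit vectors with $|\langle w_l,\theta^\star\rangle|\le\delta/4$ and $|\langle w_l,w_{l'}\rangle|\le\delta^2/4$ for $l\ne l'$. Then*

$$
S=\frac1L\sum_l\psi(y,\langle w_l,z\rangle)\qquad\text{satisfies}\qquad\|S\|_4\lesssim\delta^{s-1}+L^{-1/2}.
$$

*Proof.* For fixed $y$, hypercontractivity and Assumption 4.1(a) give

$$
\|U_\delta\psi(y,\cdot)\|_8\le\|U_{\sqrt7\delta}\psi(y,\cdot)\|_2\le(\sqrt7\delta)^{s-1}\|\psi(y,\cdot)\|_8.
$$

Integrating over $y$, we get $\|U_\delta\psi\|_{L^8(\mathbb Q)}\lesssim\delta^{s-1}$.

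Fix a quadruple $(l_1,\dots,l_4)$ and let $I$ be the set of its entries. Choose jointly Gaussian variables $x$ and $(P_l)_{l\in I}$, each standard, with

$$
\mathbb E[xP_l]=\langle w_l,\theta^\star\rangle/\delta,\qquad\mathbb E[P_lP_{l'}]=\langle w_l,w_{l'}\rangle/\delta^2\quad(l\ne l').
$$

They exist because this matrix is diagonally dominant: each row has at most four off-diagonal entries, each at most $1/4$ in absolute value. Draw $y\sim p(\cdot\mid x)$, take independent standard Gaussians $Z_l$, and set

$$
X_l=\delta P_l+\sqrt{1-\delta^2}\,Z_l.
$$

Comparing covariances shows that $(y,(X_l)_{l\in I})$ has the same law as $(y,(\langle w_l,z\rangle)_{l\in I})$.

Suppose exactly $j$ indices occur once in the quadruple. For each of them, integrating out $Z_l$ replaces the factor $\psi(y,X_l)$ by $U_\delta\psi(y,P_l)$. Hölder's inequality and (3) now give

$$
\Big|\mathbb E\prod_{i=1}^4\psi(y,X_{l_i})\Big|\le16\,\|U_\delta\psi\|_{L^8(\mathbb Q)}^j\,\|\psi\|_{L^8(\mathbb Q)}^{4-j}\lesssim\delta^{j(s-1)}.
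$$

Such a quadruple has at most $j+(4-j)/2$ distinct entries, so there are $O(L^{2+j/2})$ of them. Therefore

$$
\mathbb ES^4\lesssim\sum_{j=0}^4\delta^{j(s-1)}L^{-(4-j)/2}\le(\delta^{s-1}+L^{-1/2})^4.\qquad\square
$$

**Proof of Proposition B.1.** Put $B=\gamma|\rho|+\epsilon^2$ and $u_l=\gamma\rho+\langle\xi_l,\theta^\star\rangle$, so that $|u_l|\le B\le2\epsilon$. For every choice of signs, $\|\gamma\theta+\xi_l\|^2=1+O(\epsilon^2)$. Hence

$$
\langle w_l,\theta^\star\rangle=(1+O(\epsilon^2))u_l,\qquad|\langle w_l,w_{l'}\rangle|\lesssim\epsilon^2\quad(l\ne l').\tag{8}
$$

Let $g^0$ be (1) without the error terms, and let $\mathbb Eg^0$ be its mean over the batch. Set $N=g^0-\mathbb Eg^0$ and $R=g-\lambda\theta^\star-N$.

*Bound on $R$.* By Lemma B.2, (8) and $\epsilon^2\le B$, the vector $\mathbb Eg^0$ is within $O(B^s)$ of $(\kappa L^{-1}\sum_lu_l^{s-1})\theta^\star$. The scalar in parentheses has mean $\lambda$ over the signs. By Hoeffding, its deviation is w.h.p. $O(B^{s-1}\sqrt{\log d/L})=O(B^s)$. Finally, w.h.p. $\|g-g^0\|\le d^{-10s}\max_i\|z_i\|\le d^{-s/2}\le B^s$.

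*Bound on $N$.* Fix the signs and a unit vector $v$. With $\bar w=L^{-1}\sum_lw_l$, the variable $\langle g^0,v\rangle$ is an average of $n$ independent copies of

$$
Y=S\langle z,v\rangle-\hat\psi_1(y)\langle\bar w,v\rangle.
$$

By (8), Lemma B.3 applies with $\delta=C\epsilon$. Cauchy–Schwarz then gives $\|S\langle z,v\rangle\|_2\lesssim\|S\|_4\lesssim\epsilon^{s-1}$. The second term obeys the same bound. It vanishes for $s\ge3$, and $\|\bar w\|^2\lesssim\epsilon^2+1/L\lesssim\epsilon^2$ covers $s\le2$.

Thus $\|Y\|_2\lesssim\epsilon^{s-1}$. Also $\|Y\|_q\lesssim q^{O(1)}$ for $q\ge2$, by Hölder, (3) and Assumption 4.1(b). Apply (4) with $q=K\log d$, followed by Markov's inequality. With probability at least $1-d^{-K}$,

$$
|\langle N,v\rangle|\lesssim\epsilon^{s-1}\sqrt{\frac{\log d}n}+\frac{(\log d)^{O(1)}}n.
$$

The first term dominates, because $\epsilon^{s-1}\sqrt n\ge1/\epsilon\ge(\log d)^{C_0}$. A union bound over the $d+1$ vectors $v$ finishes the proof. $\square$

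## C Proof of the Main Theorem for the Sparse Prior

Take $\epsilon^2=Ck^{-1}\log d$. Since $k\le\sqrt d$, (5) and Lemma A.1 show that the perturbations are w.h.p. $\epsilon$-incoherent for all neurons in both steps. The other hypotheses of Proposition B.1 hold by the choices of $k$, $n$ and $L$. We work on the event of probability $1-O(d^{-c})$ where its conclusion and the error bound hold throughout.

Fix a step. Put $\bar\rho=\max_m|\langle\theta_m,\theta^\star\rangle|$ and $\beta=\sqrt{(k\log d)^s/n}$. We have $g_m=\lambda_m\theta^\star+r_m$, where

$$
\Lambda:=\max_m|\lambda_m|\gtrsim(\gamma\bar\rho)^{s-1},\qquad
E:=\max_m\max_{|\phi|\le k}\|(r_m)_\phi\|\lesssim(\gamma\bar\rho)^s+\epsilon^{2s}+\beta k^{1-s}.\tag{9}
$$

The last term is of the order of $\sqrt k\,\epsilon^{s-1}\sqrt{\log d/n}$, the bound on $k$ coordinates of $N$.

**Thresholding.** Fix $m$ and drop it from the notation. Let $\phi$ be the selected set and $\phi^\star$ the support of $\theta^\star$. Both have size $k$, so

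$$
\|g_{\phi^\star\setminus\phi}\|\le\|g_{\phi\setminus\phi^\star}\|=\|r_{\phi\setminus\phi^\star}\|\le E.
$$

Hence $\|\lambda\theta^\star_{\phi^\star\setminus\phi}\|\le2E$, and

$$
\|\tilde g-\lambda\theta^\star\|=\|r_\phi-\lambda\theta^\star_{\phi^\star\setminus\phi}\|\le3E,\qquad\|\tilde g\|\ge\|g_{\phi^\star}\|\ge|\lambda|-E.
$$

The selected neuron therefore has $\|P^\perp\tilde g_{\hat m}\|\le3E$ and $\|\tilde g_{\hat m}\|\ge\Lambda-E$. So the new common weight $\theta'$ satisfies $\|P^\perp\theta'\|\le4E/\Lambda$, which is trivial when $E\ge\Lambda/4$.

Now suppose $\bar\rho\ge k^{-1/2}$. Then $\epsilon^{2s}/(\gamma\bar\rho)^{s-1}\lesssim(\log d)^s/k\le k^{-1/2}$, and (9) yields

$$
\|P^\perp\theta'\|\lesssim k^{-1/2}+\beta\,(\sqrt k\,\bar\rho)^{1-s}.\tag{10}
$$

**Weak alignment.** In the first step, $\bar\rho=\max_m|\theta^\star_m|\ge k^{-1/2}$. Since $\beta\le C_1^{-1/2}$, (10) gives alignment at least $1/2$ when $C_1$ is large.

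**Strong alignment.** In the second step $\bar\rho\ge1/2$, so (10) gives

$$
1-|\langle\theta',\theta^\star\rangle|\le\|P^\perp\theta'\|^2\lesssim\frac1k+\beta^2k^{1-s}=\frac1k+\frac{k(\log d)^s}n.
$$

This proves Theorem 5.1. $\square$

## D Statistical Query Lower Bound

We prove Theorem 5.2. Let $\theta,\theta'\sim\pi_k$ be independent and put $r=\langle\theta,\theta'\rangle$. By Lemma A.1, $\Pr(|r|>t)\le3e^{-H}$ for $t=C(\sqrt{H/d}+H/k)$. Choose $c_1$ so that $n\le(8t)^{-s}$. Since $n\ge1$, this forces $t\le1/8$.

The variable $|r|$ is stochastically dominated by the absolute value of one coordinate of a uniform point on $\mathbb S^{k-1}$. A Beta integral then gives $\mathbb E(1-r^2)^{-2}\le\frac{(k-2)(k-4)}{(k-3)(k-5)}\le3$.

**Correlation bound.** For a bounded query $F$, let $F_\theta$ and $F_0$ be its means under $\mathbb P_\theta$ and $\mathbb Q$. For a set $\mathcal A$ with $\pi_k(\mathcal A)=\mu$, we claim

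$$
\Big(\int_{\mathcal A}(F_\theta-F_0)\,d\pi_k\Big)^2
\le\operatorname{Var}_{\mathbb Q}(F)\,\mathbb E\Big[\mathbf 1\{\theta,\theta'\in\mathcal A\}\frac{|r|^s}{1-|r|}\Big]
\le\operatorname{Var}_{\mathbb Q}(F)\big(2\mu^2t^s+Ce^{-H/2}\big).\tag{11}
$$

For the second inequality, split at $|r|=t$ and use Cauchy–Schwarz on the part $|r|>t$.

For the first, replace $z$ by $\alpha z+\sqrt{1-\alpha^2}z'$, where $z'$ is an independent standard Gaussian and $0<\alpha<1$. By (2), the modified $\mathbb P_\theta$ has density $\mathcal L_\theta=\sum_j\alpha^j\zeta_j(y)h_j(\langle\theta,z\rangle)$ in $L^2(\mathbb Q)$. Moreover,

$$
\big|\mathbb E_{\mathbb Q}[(\mathcal L_\theta-1)(\mathcal L_{\theta'}-1)]\big|=\Big|\sum_{j\ge s}\alpha^{2j}\|\zeta_j\|_2^2\,r^j\Big|\le\frac{|r|^s}{1-|r|}.
$$

Apply Cauchy–Schwarz to $F-F_0$ and $\int_{\mathcal A}(\mathcal L_\theta-1)\,d\pi_k$, and let $\alpha\uparrow1$. This proves the claim for bounded continuous $F$. Such functions are dense in $L^2(\mathbb Q+\int_{\mathcal A}\mathbb P_\theta\,d\pi_k)$, so (11) holds for all bounded $F$.

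**One query.** Let $F$ take values in $[0,1]$. Suppose $F_0$ is an invalid answer under $\mathbb P_\theta$, and put $D=|F_\theta-F_0|$. Then $D>1/n$ and $nD^2>F_\theta(1-F_\theta)$, so

$$
\operatorname{Var}_{\mathbb Q}(F)\le F_0(1-F_0)\le F_\theta(1-F_\theta)+D<2nD^2.
$$

Let $\mathcal A$ be the set of such $\theta$ for which $F_\theta-F_0$ has a given sign. If the variance is zero, (11) gives $\mu=0$. Otherwise it gives $\mu^2/(2n)\le2\mu^2t^s+Ce^{-H/2}$. Since $2t^s\le1/(4n)$, the answer $F_0$ is invalid with prior probability $O(\sqrt n\,e^{-H/4})$.

**All queries.** Let the oracle answer $F_0$ whenever this is valid, and the true mean otherwise. Fix the random seed of the algorithm and run it on the answers $F_0$. This produces queries and an output $\hat\theta_0$ that do not depend on $\theta^\star$. As $n\le d^{s/2}$, the actual run differs from this one with probability $O(\sqrt n\,e^{-H/8})=o(1)$. Finally, $\mathbb E\langle\hat\theta_0,\theta^\star\rangle^2=1/d$, and Markov's inequality completes the proof. $\square$

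## E Supplementary Proofs for the Main Text

Appendices E.2 and E.3 justify the two remarks. They are not used in any other proof.

### E.1 Proof of Corollary 4.3

The function $\ell'$ is bounded, which gives (b). The only nonzero coefficient of $\psi$ is $\hat\psi_{s-1}=\ell'$, and $\kappa(\omega)=\sqrt s\,\mathbb E[\zeta_s(y)e^{\omega\tanh y}]$ is an entire function of $\omega$. If it vanished identically, $\zeta_s$ would be orthogonal to all polynomials in $\tanh y$. These are dense in $L^2$ of the law of $y$, because $\tanh$ is bounded and injective. This would contradict $\zeta_s\ne0$. So $\kappa$ has finitely many zeros in $[0,1]$, which gives (a).

The rescaled gradient is $\ell'(y-f(z))h_{s-1}(\langle w,z\rangle)z$. Since $|\ell''|\le e$, the error term is at most $e|f(z)h_{s-1}(\langle w,z\rangle)|$. All pre-activations are w.h.p. $O(\sqrt{\log d})$. So every error is at most $aM(\log d)^{O(1)}\le d^{-10s}$, which gives (c). $\square$

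### E.2 The Condition on $\hat\psi_0$

Let $s\ge2$, take $n=\tilde\Theta(d^{s/2})$ in Theorem 4.2, and add the constant $1$ to an oracle satisfying Assumption 4.1. The new oracle satisfies the printed assumption of Chen et al.

By Proposition B.1, the old gradient has norm $O(\gamma^{s-1})$. The new one has the extra term $\bar z=n^{-1}\sum_iz_i$. W.h.p. $\|\bar z\|\asymp\sqrt{d/n}=\tilde\Theta(d^{1/4}\gamma^{s-1})$ and $|\langle\bar z,\theta^\star\rangle|=\tilde O(d^{-1/2})\|\bar z\|$. Thus $\chi=|\langle\bar g,\theta^\star\rangle|=\tilde O(d^{-1/4})$ at every step. Since $|\rho'|\le(|\rho|+\eta\chi)/(\eta-1)$, every alignment stays $\tilde O(d^{-1/4})$.

### E.3 The Number of Sparse Perturbations

Let $y\in\{\pm1\}$, with $\mathbb E[y\mid x]$ orthogonal to $h_0,\dots,h_6$ but not to $h_7$. A suitable polynomial times $\mathbf 1_{[-1,1]}$ achieves this. Then $s=7$. Take $\psi=yh_6(x)$, zero errors, and the printed values $n=\tilde\Theta(k^7)$ and $L=\tilde\Theta(k^5)$. Let $d=k^A$ for a large constant $A$.

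W.h.p. $\max_m|\theta^\star_m|=\tilde O(k^{-1/2})$, so the initial weights are $k$-sparse with $|\rho|=\tilde O(k^{-1/2})$. We show that each step preserves this property.

Fix a neuron, condition on its incoherent perturbations, and put $\varsigma=\|S\|_2/\sqrt n$. Since $\|S\|_2^2=L^{-2}\sum_{l,l'}\langle w_l,w_{l'}\rangle^6\ge1/L$, we have $\varsigma=\tilde\Omega(k^{-6})$. By Lemma B.2, each coordinate of $\mathbb Eg$ is $\tilde O(k^{-13/2})=o(\varsigma)$. Also $yS$ is a polynomial of degree six in $z$, so hypercontractivity gives $\|S\|_q\le q^3\|S\|_2$.

At least $d/2$ coordinates lie outside the supports of $\theta^\star$ and all the $w_l$. Given the sample values $S_1,\dots,S_n$, these coordinates of $g$ are independent centered Gaussians with variance $n^{-2}\sum_iS_i^2$. By (4), this variance is w.h.p. at least $\varsigma^2/2$. Hence w.h.p. more than $k$ of them exceed $\frac12\varsigma\sqrt{\log d}$.

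Suppose the top-$k$ set contains $j$ coordinates of the support of $\theta^\star$, where $j$ is a constant. Then $\langle g-\mathbb Eg,v\rangle\ge\frac13\varsigma\sqrt{j\log d}$ for one of at most $(2k)^j$ unit vectors $v$ with $j$ entries $\pm j^{-1/2}$ in that support. Apply (4) with $q=cj\log d$, for a small absolute constant $c$. By Markov's inequality and a union bound, this event has probability at most $(2kd^{-c})^j$.

For large constants $A$ and $j$, the event therefore occurs for no neuron, with probability $1-o(1)$. The next weight is then $k$-sparse with $|\rho|\le\sqrt j\max_m|\theta_m^\star|=\tilde O(k^{-1/2})$. So Algorithm 2 fails at the printed value of $L$.
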